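# COMPUTING THE NEAREST DOUBLY STOCHASTIC MATRIX IN INPUT-SPARSITY TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly stochastic matrix nearest to a sparse $n\times n$ matrix is usually dense, but it is determined by $2n$ dual variables. We show that these variables can be computed in time almost linear in the size of the input. If the problem is feasible, the data have $L\ge\log n$ bits, and $s$ entries are nonzero or prescribed, then a randomized algorithm attains error $2^{-L}$ in expected time $(n+s)^{1+o(1)}L^{O(1)}$. No nondegeneracy condition is needed. The method replaces the generalized Jacobian of the dual problem by a sparse random network model. The same model yields a general theorem. A minimum-cost flow problem with polynomially bounded integer data, whose arcs are given as complete bipartite blocks with one arc capacity and one cost per block, can be solved exactly, with high probability, in time almost linear in the size of that description.

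**Key words.** doubly stochastic matrix, sparse matrix, dual method, minimum-cost flow, graph compression

**AMS subject classifications.** 65K05, 15B51, 90C25, 90C35, 68W20

## 1. Introduction

A square matrix is *doubly stochastic* if its entries are nonnegative and each of its rows and columns sums to one. Given $T=(t_{ij})\in\mathbb R^{n\times n}$ and a set $P$ of positions, we consider the problem

$$
\begin{cases}\min & \tfrac12\|M-T\|_F^2\\ \text{s.t.} & M\mathbf e=\mathbf e,\quad \mathbf e^TM=\mathbf e^T,\quad M\ge0,\\ & m_{ij}=t_{ij}\ \text{ for }(i,j)\in P,\end{cases}\tag{1}
$$

where $\mathbf e=(1,\dots,1)^T$. Bai, Chu, and Tan [4] studied (1) for $P=\{(1,1)\}$ and indicated the extension to several prescribed entries. In their application $T$ comes from the Lanczos process, so it has only $O(n)$ nonzero entries. The solution $M^\star$ need not be sparse: for $T=0$ and $P=\emptyset$ it is $\mathbf e\mathbf e^T/n$. Duality shows, however, that

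$$m^\star_{ij}=(t_{ij}+u_i-v_j)_+\qquad\text{for }(i,j)\notin P$$

with suitable $u,v\in\mathbb R^n$. Both the input and the answer are therefore short. We ask whether the computation can be equally short.

Problem (1) and its variants have been solved by alternating projections [11] and by semismooth Newton methods [4, 12, 13]. The convergence rates proved for the Newton methods are local. The best global bound that we know at high accuracy is $n^{2+o(1)}$, obtained by applying the convex flow algorithm of Chen et al. [8] to all $n^2$ entries. Faster flow algorithms for explicitly listed graphs, such as the one announced in [20], would still be applied to $n^2$ arcs. Rontsis and Goulart [16] exploit sparsity by forcing $M$ to have the pattern of $T$, which changes the problem. Altschuler and Boix-Adserà [2] treat sparse plus low-rank data, in time polynomial in the reciprocal of the error.

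Let $s$ be the number of positions at which $T$ is nonzero or prescribed. We prove three results, all by randomized algorithms.

- If (1) is feasible and the entries of $T$ have $L\ge\log n$ bits, then vectors $u,v$ that give $M^\star$ to within $2^{-L}$ can be found in time $(n+s)^{1+o(1)}L^{O(1)}$ (Theorem 3.2). For a tridiagonal matrix with $O(n)$ prescribed entries and $L=O(\log n)$, this lowers $n^{2+o(1)}$ to $n^{1+o(1)}$. The exponent is optimal, since the input must be read.
- Suppose that the arcs of a network are given as complete bipartite blocks $I\times J$, with one capacity and one cost for all arcs of a block. If the data are polynomially bounded integers, an exact minimum-cost flow can be found in time almost linear in the number of nodes plus $\sum(|I|+|J|)$, rather than $\sum|I||J|$ (Theorem 4.2).
- The first result persists under upper bounds on the entries of $M$, provided that $L=O(\log n)$ and the bounds are equal outside $O(n+s)$ positions (Theorem 4.4).

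Compression by complete bipartite graphs goes back to Feder and Motwani [9], and Cabello et al. [7] combined it with [8] for geometric matching. There each block is replaced by a star. This is valid only when the arcs of the block have neither individual capacities nor nonlinear costs. A sparse subgraph cannot replace the block either, because each arc is the only path between its ends. Our substitute is a random network that overestimates *all* cuts of the block simultaneously, and overestimates each *fixed* cut by only a logarithmic factor in expectation. We show that this one-sided guarantee suffices to solve the problem to high accuracy.

Several ingredients are borrowed. Repeated minimization of a coarse model is iterative refinement in the sense of [1]. Network models of more general cut functions appear in [3, 19], and piecewise linear models of quadratic flow costs in [15]. The counting in Lemma 2.3 is the usual probabilistic construction of dispersers [18]. Lemma 4.1 is a version of the Gale–Ryser construction [10, 17].

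We use the following notation.

- $t_+=\max\{t,0\}$, and $\log$ has base 2. A *hinge* is a function $t\mapsto(t-\ell)_+$.
- An *$L$-bit number* is a multiple of $2^{-L}$ of absolute value at most $2^L$.
- A *rectangle* is a product $I\times J$, and its *size* is $|I|+|J|$. If $J$ is ordered, a *segment* is a set $\{i\}\times J'$ with $J'$ an interval of $J$.
- Running times are expected times. *With high probability* means with failure probability at most any prescribed inverse polynomial of the input size.

## 2. A sparse model of the dual function

A *block network* consists of a node set $V$ and a list of blocks $(I,J,c,\ell)$ with $I,J\subseteq V$. A block stands for the $|I||J|$ arcs $a=(i,j)\in I\times J$, each with capacity $c_a=c>0$ and cost $\ell_a=\ell$. Parallel arcs are allowed. The *size* of the network is $|V|+\sum(|I|+|J|)$. We write $N\ge4$ for an upper bound on the size, so there are at most $N^2$ arcs.

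**Lemma 2.1.** *A union of $k$ disjoint segments in $I\times J$ can be partitioned into rectangles of total size $O((k+|J|)\log(2|J|))$, in time nearly linear in this bound. Each row of each rectangle lies in one of the segments.*

*Proof.* Split each segment into $O(\log(2|J|))$ dyadic intervals of $J$. For each dyadic interval, collect the rows that use it. The dyadic intervals have total length $O(|J|\log(2|J|))$. ∎

Let $\operatorname{div}f$ denote the outflow minus the inflow of $f$ at each node. The minimum-cost flow problem and its dual are

$$\min\{\ell^Tf:\ \operatorname{div}f=b,\ 0\le f\le c\},\tag{2}$$

$$\min_\pi\ -b^T\pi+\sum_{a=(i,j)}c_a(\pi_i-\pi_j-\ell_a)_+ .\tag{3}$$

An arc with $c_a=\infty$ imposes the constraint $\pi_i-\pi_j\le\ell_a$ in (3).

**Theorem 2.2** (see [6, Theorem 1.1] and [5]). *Suppose that a network has $m$ explicitly listed arcs, that its finite data are integers of at most $L$ bits, and that (2) has an optimal solution. Then integer optimal solutions of (2) and (3) can be found in time $m^{1+o(1)}L^{O(1)}$.*

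The flow is computed by [6]. For this purpose an infinite capacity is replaced by $\|b\|_1$ plus the sum of the finite capacities, which bounds every basic solution. Then $-\pi$ is the vector of distances from an added source in the residual network, computed by [5].

We treat (1) and (2) with one family of dual functions. Let $W$ be a power of two with $2\le W\le2^{\lceil\sqrt{\log N}\rceil}$. Let $h$ be the continuous function that vanishes on $(-\infty,0]$, has slope 1 on $(0,1)$, and has slope $(2/W)^k$ on $(W^{k-1},W^k)$ for $k\ge1$. It is 1-Lipschitz, and it is concave on $[0,\infty)$. For $t>0$,

$$h(Wt)\ge2h(t),\qquad h(W^k)<2^{k+1},\qquad t\,h'(t)\ge\frac{h(t)}{2W},\tag{4}$$

the last wherever $h'$ exists. The first inequality follows by integrating $Wh'(Wt)\ge2h'(t)$. The second follows by summing slopes times lengths. The third follows from the second, because $th'(t)\ge2^k/W$ on $(W^{k-1},W^k)$.

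Put $\varphi(t)=\int_0^th$ and consider

$$\min_{\|y\|_\infty\le B}\ \theta(y):=\sum_{a=(i,j)}c_a\varphi(\tau_a)-b^Ty,\qquad\tau_a:=y_i-y_j-\ell_a,\tag{5}$$

where all $c_a$ are finite. For $W=2$ we have $\varphi(t)=\frac12t_+^2$, which gives the dual of (1). For large $W$ the function $h$ grows slowly, which will imitate a capacity in section 4.

The next lemma replaces a sum over a rectangle by a much shorter sum. Let $m$ be the least power of two with $m\ge200\ln N$. For each power of two $k\le N$ and each $r=1,\dots,m$, draw independent uniformly random maps $\chi_{kr},\chi'_{kr}:V\to\{1,\dots,k\}$. Let $\psi$ be a nonnegative combination of hinges. For $\alpha\in\mathbb R^I$ and $\beta\in\mathbb R^J$ define

$$S_\psi(\alpha,\beta)=\frac8m\sum_{k,r}k\Big[\sum_{j\in J}\psi(\alpha^{kr}_j-\beta_j)+\sum_{i\in I}\psi(\alpha_i-\beta^{kr}_i)\Big],$$

where

$$\alpha_j^{kr}=\max\{\alpha_i:\chi_{kr}(i)=\chi'_{kr}(j)\},\qquad\beta_i^{kr}=\min\{\beta_j:\chi'_{kr}(j)=\chi_{kr}(i)\}.$$

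Terms with an empty maximum or minimum are omitted.

**Lemma 2.3.** *Let $\mu=32(1+\log N)$. There is an event $\mathcal G$ of probability at least $1/2$ with the following properties.*

(i) *On $\mathcal G$, $S_\psi(\alpha,\beta)\ge\sum_{i,j}\psi(\alpha_i-\beta_j)$ for all $I,J,\psi,\alpha,\beta$.*

(ii) *For fixed $I,J,\psi,\alpha,\beta$, $\ \mathbb E[S_\psi(\alpha,\beta)\mid\mathcal G]\le\mu\sum_{i,j}\psi(\alpha_i-\beta_j)$.*

*Proof.* For $X,Y\subseteq V$ with $|X|=|Y|=k$, put $Z=\sum_r|\chi_{kr}(X)\cap\chi'_{kr}(Y)|$. Then

$$\mathbb EZ=mk\big(1-(1-1/k)^k\big)^2\ge0.399\,mk .$$

The variable $Z$ depends on $2mk$ independent choices, and each choice changes it by at most 1. The bounded differences inequality [14] gives

$$\Pr(Z<mk/4)\le\exp(-0.149^2mk)\le N^{-4k}.$$

Let $\mathcal G$ be the event that $Z\ge mk/4$ for all $k,X,Y$. It fails with probability at most $\sum_kN^{-2k}<1/2$.

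By linearity and translation, it suffices to prove (i) for $\psi(t)=t_+$. Both sides are then integrals over a threshold $t$. With $X=\{i:\alpha_i>t\}$ and $Y=\{j:\beta_j\le t\}$, the right integrand is $|X||Y|$. The left integrand is

$$\frac8m\sum_{k,r}k\Big[\#\{j\in Y:\chi'_{kr}(j)\in\chi_{kr}(X)\}+\#\{i\in X:\chi_{kr}(i)\in\chi'_{kr}(Y)\}\Big].$$

By symmetry assume $1\le|X|\le|Y|$, and take $k\le|X|<2k$. Apply $\mathcal G$ to one $k$-subset of $X$ and average over all $k$-subsets of $Y$. This shows that the first count, summed over $r$, is at least $m|Y|/4$. The left integrand is therefore at least $2k|Y|\ge|X||Y|$.

For (ii), bound $\psi(\alpha^{kr}_j-\beta_j)$ by the sum of $\psi(\alpha_i-\beta_j)$ over the indices $i$ with $\chi_{kr}(i)=\chi'_{kr}(j)$. Each $i$ occurs with probability $1/k$. The other terms are treated in the same way, so $\mathbb ES_\psi\le16(1+\log N)\sum\psi(\alpha_i-\beta_j)$. Since $S_\psi\ge0$, conditioning on $\mathcal G$ at most doubles the expectation. ∎

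We now model $\theta$ around a point $y$ of the box. Suppose that $B$ and the entries of $y$ and $\ell$ are multiples of a power of two $\rho\le1$. Define

$$D_a(t)=\varphi(\tau_a+t)-\varphi(\tau_a)-h(\tau_a)t,\qquad\mathcal D(\delta)=\sum_{a=(i,j)}c_aD_a(\delta_i-\delta_j),$$

so that $\theta(y+\delta)=\theta(y)+\nabla\theta(y)^T\delta+\mathcal D(\delta)$.

Sort the set $J$ of each block by $y_j$. In each row, the arcs with $\tau_a$ in a given interval form a segment. Lemma 2.1 therefore partitions the blocks into rectangles of two kinds, with $z\in\{\rho,2\rho,4\rho,\dots\}$.

- On an *inactive* rectangle, $z\le-\tau_a<2z$ throughout, or $\tau_a=0$ throughout. In the latter case we put $z=0$.
- On an *active* rectangle, $z\le\tau_a<2z$ throughout. We put $H=h(z)$ and $w=H/z\le1$. Concavity gives $H\le h(\tau_a)\le2H$.

We also need two combinations of hinges, $\omega$ and $\sigma$, which vanish on $(-\infty,0]$. On $(0,\rho)$ their slopes are $h(2\rho)$ and $\rho$. On $(t,2t)$, for $t=\rho,2\rho,4\rho,\dots$, their slopes are $h(4t)$ and $2t$. Once the point $4B$ has been passed, the last slopes are kept. Comparing slopes gives

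$$\varphi(t)\le\tfrac12\varphi(2t)\le\omega(t),\qquad\tfrac12t_+^2\le\sigma(t)\qquad\text{for }t\le4B,\tag{6}$$

$$\omega(t)\le\tfrac14\varphi(4t)+2\rho^2,\qquad\sigma(t)\le t_+^2+\rho^2\qquad\text{for all }t.\tag{7}$$

For an inactive rectangle $I\times J$ put

$$Q(\delta)=S_\psi(\delta_I,\delta_J),\qquad\psi(t)=\omega(t-z).$$

For an active rectangle put $\psi(t)=2Ht_++\omega(t)$ and

$$
\begin{aligned}Q(\delta)=\min_{\gamma,\gamma'}\Big\{&4w|J|\sum_{i\in I}\sigma(|\delta_i-\gamma_i|)+4w|I|\sum_{j\in J}\sigma(|\delta_j-\gamma'_j|)\\&-\sum_{a=(i,j)\in I\times J}h(\tau_a)(\gamma_i-\gamma'_j)+S_\psi(\gamma,\gamma')\Big\},\end{aligned}\tag{8}
$$

where the minimum is over $\gamma\in[-2B,2B]^I$ and $\gamma'\in[-2B,2B]^J$. The model $\mathcal Q(\delta)$ is the sum of $c\,Q(\delta)$ over all rectangles, where $c$ is the capacity of the block containing the rectangle.

**Theorem 2.4.** *Let*

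$$\Lambda=W^{\lceil\log(8\mu)\rceil},\qquad\Gamma=768\mu\Lambda W,\qquad\kappa=1536\,\Gamma W,\qquad C=\sum_ac_a.$$

(i) *On $\mathcal G$, $\mathcal D(\delta)\le\mathcal Q(\delta)$ for all $\delta$ with $\|\delta\|_\infty\le2B$.*

(ii) *For each fixed $\delta$ with $\|\delta\|_\infty\le2B$,*

$$\mathbb E[\mathcal Q(\delta/\kappa)\mid\mathcal G]\le\mathcal D(\delta)/\kappa+3\mu C\rho^2 .$$

*Proof.* We treat one rectangle at a time and write $d_a=\delta_i-\delta_j$.

(i) On an inactive rectangle, $D_a(d_a)=\varphi(\tau_a+d_a)\le\omega(d_a-z)$, and Lemma 2.3(i) applies.

On an active rectangle, concavity gives $|h(\tau_a+t)-h(\tau_a)|\le w|t|$ for all $t$, and $h(\tau_a+t)\le2H+h(t)$ for $t\ge0$. Hence

$$D_a(t)\le\tfrac12wt^2,\qquad D_a(t)\le-h(\tau_a)t+2Ht_++\varphi(t).$$

Take any admissible $\gamma,\gamma'$ in (8), and put $\gamma_a=\gamma_i-\gamma'_j$. By convexity,

$$
\begin{aligned}D_a(d_a)&\le\tfrac12D_a(2d_a-2\gamma_a)+\tfrac12D_a(2\gamma_a)\\&\le2w(\delta_i-\gamma_i)^2+2w(\delta_j-\gamma'_j)^2-h(\tau_a)\gamma_a+2H(\gamma_a)_++\tfrac12\varphi(2\gamma_a).\end{aligned}
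$$

Sum over the rectangle, and use (6) and Lemma 2.3(i).

(ii) By (4), $h(\Lambda t)\ge8\mu h(t)$. Since $\kappa\ge4\Lambda$, (7) gives

$$\mu\kappa\,\omega(t/\kappa)\le\mu\int_0^th(4u/\kappa)\,du+2\mu\kappa\rho^2\le\tfrac18\varphi(t)+2\mu\kappa\rho^2.\tag{9}$$

On an inactive rectangle, apply (9) with $t=d_a-\kappa z\le d_a+\tau_a$. This gives $\mu\kappa\,\omega(d_a/\kappa-z)\le D_a(d_a)+2\mu\kappa\rho^2$, and Lemma 2.3(ii) proves the claim.

Now consider an active rectangle. Let $t_0$ be a median of $(\delta_i)_{i\in I}$. For $v\in I\cup J$, let $\xi_v$ be the projection of $\delta_v-t_0$ onto $[-\Gamma z,\Gamma z]$, and put $\gamma_v=\delta_v-\xi_v\in[-2B,2B]$. Write

$$\xi_a=\xi_i-\xi_j,\qquad\gamma_a=\gamma_i-\gamma_j,\qquad\Xi=\sum_{i\in I,\,j\in J}(\xi_i^2+\xi_j^2).$$

We use $\gamma_I/\kappa$ and $\gamma_J/\kappa$ as a trial point in (8). They do not depend on the random maps, so Lemma 2.3(ii), (7), and (9) yield

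$$\kappa\,\mathbb E[Q(\delta/\kappa)\mid\mathcal G]\le\frac{4w\Xi}{\kappa}+\sum_aE_a(\gamma_a)+3\mu\kappa\rho^2|I||J|,\tag{10}$$

where $E_a(t)=-h(\tau_a)t+2\mu Ht_++\frac18\varphi(t)$. We must show that the first two terms on the right add up to at most $\sum_aD_a(d_a)$.

Both $\xi_v$ and $\gamma_v$ are nondecreasing functions of $\delta_v$, so $\xi_a\gamma_a\ge0$. As $D_a$ is convex and $D_a(0)=0$,

$$D_a(d_a)\ge D_a(\gamma_a)+D_a(\xi_a).\tag{11}$$

We first bound $D_a(\gamma_a)$. For $t<0$ we have $D_a(t)-E_a(t)\ge-\varphi(\tau_a)\ge-4Hz$. For $t>0$,

$$D_a(t)-E_a(t)\ge\int_0^t\big(\tfrac78h(u)-2\mu H\big)\,du\ge-2\mu\Lambda Hz,$$

because the integrand is nonnegative for $u\ge\Lambda z$. Also $D_a(0)=E_a(0)=0$. If $\gamma_a\ne0$, then $|\xi_i|$ or $|\xi_j|$ equals $\Gamma z$, so there are at most $\Xi/(\Gamma z)^2$ such arcs. Therefore

$$\sum_aD_a(\gamma_a)\ge\sum_aE_a(\gamma_a)-\frac{2\mu\Lambda w\Xi}{\Gamma^2}=\sum_aE_a(\gamma_a)-\frac{w\Xi}{384W\Gamma}.\tag{12}$$

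Next we bound $D_a(\xi_a)$. By (4) and concavity, $h'\ge w/(6W)$ on $(0,3z)$. Thus $|D_a'(t)|\ge\frac w{6W}\min\{|t|,z\}$, and $D_a(t)\ge wt^2/(24W\Gamma)$ for $|t|\le2\Gamma z$. At least half of the $\xi_i$, $i\in I$, are nonnegative, and at least half are nonpositive. It follows that $\sum_{i,j}\xi_j^2\le2\sum_a\xi_a^2$. Together with $\xi_i^2\le2\xi_a^2+2\xi_j^2$, this gives $\Xi\le8\sum_a\xi_a^2$. Hence

$$\sum_aD_a(\xi_a)\ge\frac{w\Xi}{192W\Gamma}.\tag{13}$$

By (11)–(13), $\sum_aD_a(d_a)\ge\sum_aE_a(\gamma_a)+4w\Xi/\kappa$. In view of (10), this proves (ii). ∎

*Remark 1.* The linear term of (8) is kept exact for a reason. Far to the left of $-\tau_a$, the function $D_a$ is nearly linear, so a shorter step cannot compensate for multiplying it by $\mu$. In (8) that part of $D_a$ is never multiplied by $\mu$.

## 3. The algorithm

We minimize the model in place of solving a Newton equation.

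**Algorithm 1** (sparse model descent for (5)).

*Step 0.* Set $y:=0$.

*Step 1 (partition).* Compute the active and inactive rectangles at $y$, and compute $\nabla\theta(y)$.

*Step 2 (model step).* Draw new maps $\chi_{kr},\chi'_{kr}$. Find a vector $\delta$, with entries that are multiples of $\rho$, which minimizes $\nabla\theta(y)^T\delta+\mathcal Q(\delta)$ subject to $\|y+\delta\|_\infty\le B$.

*Step 3.* If $\theta(y+\delta)\le\theta(y)$, replace $y$ by $y+\delta$. Go to Step 1.

**Theorem 3.1.** *Let the data $c,\ell,b,B$ of (5) be $L$-bit numbers, where $L\ge\log N$. There is an absolute constant $C_0$ such that, with $\rho=2^{-C_0L}$, Algorithm 1 reaches $\theta(y)-\min\theta\le2^{-L}$ in $O(\kappa L)$ iterations with probability at least $1-2^{-L}$. The total time is $N^{1+o(1)}L^{O(1)}$.*

*Proof.* Let $y^\star$ solve (5), and put $\Delta=\theta(y)-\theta(y^\star)$ and $\delta^\star=y^\star-y$. The step $\delta^\star/\kappa$ is admissible. On $\mathcal G$, Theorem 2.4(i) gives

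$$\theta(y+\delta)-\theta(y)\le\nabla\theta(y)^T\delta^\star/\kappa+\mathcal Q(\delta^\star/\kappa).$$

Since $\nabla\theta(y)^T\delta^\star+\mathcal D(\delta^\star)=-\Delta$, Theorem 2.4(ii) shows that the expected decrease of $\theta$, given $\mathcal G$, is at least $\Delta/\kappa-3\mu C\rho^2$. The decrease is never negative, and $\Pr(\mathcal G)\ge1/2$. After $k$ iterations, therefore,

$$\mathbb E\Delta_k\le\Big(1-\frac1{2\kappa}\Big)^k\Delta_0+3\kappa\mu C\rho^2 .$$

Here $\Delta_0$ and $C$ are $2^{O(L)}$, and $\kappa=W^{O(\log\log N)}=N^{o(1)}$. For suitable $C_0$ and $k=O(\kappa L)$ the right side is at most $2^{-2L}$. Markov's inequality gives the first assertion.

There are $O(L)$ values of $z$, so the rectangles have total size $O(NL\log N)$. The function $h$ is affine on each interval $[z,2z]$. On each rectangle, the row and column sums of $h(\tau_a)$ and the total of $\varphi(\tau_a)$ can thus be computed exactly from the sums of $y_v$ and $y_v^2$ over its two sides. This covers Steps 1 and 3.

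Step 2 is an instance of (3). Its nodes are $V$, the variables $\gamma_i,\gamma'_j$ of (8), a ground node of potential zero, and one node for each distinct maximum or minimum in each $S_\psi$. Arcs of infinite capacity force such a node to lie above, respectively below, the variables that define it. As $\psi$ is nondecreasing, minimizing over these nodes recovers $S_\psi$. The box constraints are arcs of infinite capacity to and from the ground node, and the demand of that node is chosen so that the demands sum to zero. Each of $\omega$ and $\sigma$ has $O(L)$ hinges.

The resulting network has $NL^{O(1)}$ arcs. Its costs are multiples of $\rho$, its finite data have $O(L)$ bits, and its optimal value is finite. After scaling, Theorem 2.2 gives the required $\delta$ in time $N^{1+o(1)}L^{O(1)}$. ∎

**Theorem 3.2.** *Suppose that (1) is feasible and that the entries of $T$ are $L$-bit numbers, where $L\ge\log n$. Let $s$ be the number of positions that lie in $P$ or hold a nonzero entry of $T$. In time $(n+s)^{1+o(1)}L^{O(1)}$ one can compute $u,v\in\mathbb R^n$ such that, with probability at least $1-2^{-L}$, the matrix*

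$$m_{ij}=\begin{cases}t_{ij},&(i,j)\in P,\\(t_{ij}+u_i-v_j)_+,&(i,j)\notin P,\end{cases}$$

*satisfies $\|M-M^\star\|_F\le2^{-L}$.*

*Proof.* The zero entries of $T$ outside $P$ form at most $n+s$ segments. Partition them by Lemma 2.1, and make each other position outside $P$ a $1\times1$ rectangle. This gives a block network from the rows to the columns, of size $O((n+s)\log n)$, with $c=1$ and $\ell=-t_{ij}$. For a row, let $b$ be one minus the sum of its prescribed entries. For a column, let $b$ be the negative of the corresponding quantity. With $W=2$ and $y=(u,v)$, the function $\theta$ is the dual objective of (1).

The constraints of (1) are linear, so multipliers exist. They are the vectors $y^\star$ with $(t_{ij}+u_i^\star-v_j^\star)_+=m^\star_{ij}$ outside $P$, and they satisfy $\nabla\theta(y^\star)=0$. These conditions form a feasible system of difference constraints whose right sides have absolute value at most $2^L+1$. Its shortest path solution lies in the box with $B=2n(2^L+1)$.

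A convex function $\varphi$ with a 1-Lipschitz derivative $h$ satisfies

$$\varphi(t)-\varphi(t')-h(t')(t-t')\ge\tfrac12\big(h(t)-h(t')\big)^2.$$

Summing over the positions outside $P$ gives

$$\theta(y)-\theta(y^\star)\ge\tfrac12\|M-M^\star\|_F^2.\tag{14}$$

Apply Theorem 3.1 with a constant multiple of $L$. ∎

*Remark 2.* The matrix $M$ is nonnegative and has the prescribed entries exactly. Its row and column sums are within $\sqrt n\,2^{-L}$ of one. Neither the Slater condition nor the nonsingularity of the generalized Jacobian, both assumed in [4], is used. Since $W=2$, we have $\kappa=O(\log^2n)$, and the number of iterations is $O(L\log^2n)$.

## 4. Capacities and entry bounds

Algorithm 1 does not apply directly to capacities, because a bounded function $h$ violates (4). With large $W$, however, it produces a nearly optimal flow that exceeds the capacities by a factor $N^{o(1)}$. We add a fraction of that flow to the current one and repeat. The next lemma keeps the description of the current flow short.

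**Lemma 4.1.** *Let $c$ be an integer, and let the integer vectors $p,q$ be the row and column sums of a real $I\times J$ matrix with entries in $[0,c]$. Suppose that these numbers have at most $L\ge\log(|I|+|J|)$ bits. In time $(|I|+|J|)L^{O(1)}$ one can find an integer matrix with the same sums and entries in $[0,c]$, together with an order of $J$ and a partition of $I\times J$ into $O(|I|+|J|)$ segments on which the matrix is constant.*

*Proof.* By the max-flow min-cut theorem [10], nonnegative integer vectors $p,q$ with equal totals have such a realization, real or integer, if and only if

$$\sum_{i\in I'}p_i\le\sum_j\min\{q_j,c|I'|\}\qquad\text{for all }I'\subseteq I.\tag{15}$$

Order the columns by nonincreasing $q_j$, and fill the rows one at a time. If $p_i=0$, the row is zero. Otherwise let $t\ge0$ be the largest integer with $\sum_j\min\{(q_j-t)_+,c\}\ge p_i$. Give column $j$ the amount $\min\{(q_j-t-1)_+,c\}$. Then add one unit to as many of the columns with $t<q_j\le t+c$ as are needed to reach $p_i$, starting from the last. The remaining column sums $q'$ are still nonincreasing.

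Let $\tilde q$ be the remaining column sums when row $i$ is instead taken from some integer realization. If $q'_j>t+1$, then column $j$ received $c$, so $q'_j\le\tilde q_j$. If $q'_j<t$, it received nothing, so $q'_j\ge\tilde q_j$. Consequently $\sum(q'_j-k)_+\le\sum(\tilde q_j-k)_+$ for $k\ge t+1$, and $\sum(k-q'_j)_+\le\sum(k-\tilde q_j)_+$ for $k\le t$. The totals of $q'$ and $\tilde q$ agree. Hence $\sum\min\{q'_j,k\}\ge\sum\min\{\tilde q_j,k\}$ for every integer $k$, and (15) is preserved.

Group the columns into runs of equal $q_j$. If $\nu$ runs lie in the range $t<q_j\le t+c$, then the row has at most $\nu+3$ segments, and these $\nu$ runs are replaced by at most two. The total number of segments is thus $O(|I|+|J|)$. For the time bound, store the runs in a balanced search tree with subtree sums and deferred additions, and find $t$ by bisection. ∎

**Theorem 4.2.** *Consider a block network of size at most $N$ whose capacities, costs, and demands are integers of absolute value at most $U=N^{O(1)}$. In time $N^{1+o(1)}$ and with high probability, one can decide whether (2) is feasible and, if it is, compute integer optimal solutions of (2) and (3). The flow is returned as $O(N)$ segments on which it is constant. Infinite capacities are allowed if (2) is known to have an optimal solution.*

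*Proof.* Infinite capacities are handled as in Theorem 2.2. Put $B_0=NU$ and

$$\Phi(x)=\ell^Tx+B_0\|\operatorname{div}x-b\|_1,\qquad\Phi^\star=\min_{0\le x\le c}\Phi(x).$$

Minimizing $\Phi$ is a flow problem with integer data, so $\Phi^\star$ is an integer. If (2) is feasible, then (3) has a solution with $\|\pi\|_\infty<B_0$, and the minimizers of $\Phi$ are exactly the solutions of (2). Note that $\Phi(x)$ depends only on the row and column sums of $x$ in each block.

Let $R$ be the least power of two with $R\ge16N^3U$, and let $W=2^{\lceil\sqrt{\log N}\rceil}$. Let $K$ be the least power of two with $K\ge h(3RB_0)$. By (4), $K=2^{O(\sqrt{\log N})}$. We start from $x=0$ and repeat the following steps.

*Step 1 (residual network).* In each block, use Lemma 4.1, after scaling to integers, to replace $x$ by a flow with the same row and column sums that is constant on few segments. Give each arc a forward capacity $c_a-x_a$ with cost $\ell_a$ and a backward capacity $x_a$ with cost $-\ell_a$. Round these capacities, and the entries of $b-\operatorname{div}x$, toward zero to multiples of $1/R$. Call the rounded demand $r$.

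Expand the capacities in binary, and apply Lemma 2.1 to the segments in which a given digit is one. This represents the rounded residual network as a block network of size $O(N\log^2N)$. Denote its capacities and costs by $\bar c$ and $\bar\ell$. We have $\bar C:=\sum\bar c_a\le N^2U$.

*Step 2 (relaxed flow).* Apply Theorem 3.1 to this network with costs $R\bar\ell$, demand $r$, and $B=RB_0$. Use the same $L=O(\log N)$ in every iteration, with a sufficiently large constant. For the resulting $y$, put $f_a=\bar c_ah(\tau_a)$.

*Step 3 (update).* Replace $x$ by $x+f/K$, where $x+f$ means that forward flow is added and backward flow is subtracted. Only the row and column sums in each block are computed, as in the proof of Theorem 3.1.

Since $\tau_a\le3RB_0$, we have $f\le K\bar c$, so $0\le x\le c$ is maintained. The data in Step 2 are always multiples of $1/R$, and $\rho$ does not change. Hence all iterates $x$ have a common denominator, which is a power of two of size $N^{O(1)}$.

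We now estimate the progress of one iteration. Put $g=\nabla\theta(y)=\operatorname{div}f-r$ and

$$G=y^Tg+B\|g\|_1=\max_{\|y'\|_\infty\le B}g^T(y-y').$$

Move from $y$ a fraction $\eta$ of the way to a maximizer $y'$. As $h$ is 1-Lipschitz, $\theta$ changes by at most $-\eta G+8\eta^2B^2\bar C$. This quantity is at least $-2^{-L}$. Taking $\eta=2^{-L/2}$ shows that $G\le1$ for our choice of $L$.

Let $f^\circ$ be any flow with $0\le f^\circ\le\bar c$, and put $g^\circ=\operatorname{div}f^\circ-r$. The three cases $\tau_a\le0$, $0<\tau_a<1$, and $\tau_a\ge1$ all give $\tau_a(f_a^\circ-f_a)\le\bar c_a/4$. Summing, we obtain $R\bar\ell^T(f-f^\circ)\le y^T(g-g^\circ)+\bar C/4$. Since $y^Tg^\circ+B\|g^\circ\|_1\ge0$, it follows that

$$R\bar\ell^Tf+B\|g\|_1\le R\bar\ell^Tf^\circ+B\|g^\circ\|_1+G+\bar C/4.\tag{16}$$

Choose $f^\circ$ so that $x+f^\circ$ differs from a minimizer of $\Phi$ by at most $1/R$ on each original arc. Then $\Phi(x+f^\circ)\le\Phi^\star+N^2(U+2B_0)/R$. The rounding of the demand changes each side of (16) by at most $NB_0$. Dividing (16) by $R$ therefore gives

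$$\Phi(x+f)\le\Phi^\star+\frac{1+N^2U/4+2NB_0+N^2(U+2B_0)}R\le\Phi^\star+\frac14 .$$

By convexity,

$$\Phi(x+f/K)-\Phi^\star-\tfrac14\le\Big(1-\frac1K\Big)\Big(\Phi(x)-\Phi^\star-\tfrac14\Big).$$

After $O(K\log N)=N^{o(1)}$ iterations we have $\Phi(x)\le\Phi^\star+\frac12$. All calls in Step 2 succeed with high probability.

It remains to round $x$. By Lemmas 4.1 and 2.1, we may partition the blocks into rectangles of total size $O(N\log N)$ on which $x$ is constant along each row. Within such a rectangle, all column sums of $x$ are equal. Replace the rectangle by a star, with one arc from each row to a new node and one arc from that node to each column. Bound the flow on each of these arcs by the floor and the ceiling of the corresponding row or column sum, and put the cost on the entering arcs. Represent the penalty in $\Phi$ by arcs of cost $B_0$ to and from a ground node.

The flow $x$ induces a solution of this explicit problem. Theorem 2.2 thus gives an integer solution of value at most $\Phi^\star+\frac12$, and hence at most $\Phi^\star$.

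The rounded sums $p,q$ on a rectangle $I\times J$ can be realized within the capacity $c$. Indeed, $p_i\le c|J|$, and the $q_j$ differ by at most one. List the columns with the larger $q_j$ first, and deal out the units of the successive rows cyclically among the columns. The column sums are then $q$, and each entry is at most $\lceil p_i/|J|\rceil\le c$. We have obtained an integer minimizer of $\Phi$, and (2) is feasible exactly when its penalty is zero. Lemma 4.1 puts it in the stated form.

Finally, the residual arcs of this flow form $O(N)$ segments. Distances do not depend on capacities, so Lemma 2.1 and stars represent them in a graph with $O(N\log N)$ arcs. A shortest path computation [5] then solves (3). ∎

Lemma 2.1 turns the complement of $s$ positions into a block network of size $O((n+s)\log n)$. Theorem 4.2 therefore has the following immediate consequence.

**Corollary 4.3.** *Each of the following problems can be solved exactly, with high probability, in time $(n+s)^{1+o(1)}$, with the output given by segments.*

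(i) *Find a maximum flow between two vertices of a simple directed graph with $n$ vertices and unit capacities, given the list of its $s$ missing arcs.*

(ii) *Find an $n\times n$ zero-one matrix with given row and column sums and $s$ prescribed entries, or decide that none exists.*

We return to the nearness problem.

**Theorem 4.4.** *Add to (1) the bounds $m_{ij}\le c_{ij}$ for $(i,j)\notin P$, and suppose that the problem is feasible. Let $s$ count the positions that lie in $P$, hold a nonzero entry of $T$, or have a bound different from a common default value. Suppose that all data are $L$-bit numbers with $L=O(\log n)$. In time $(n+s)^{1+o(1)}$ one can compute $u,v$ such that, with high probability, the matrix with the prescribed entries on $P$ and*

$$m_{ij}=\min\{(t_{ij}+u_i-v_j)_+,\,c_{ij}\}\qquad\text{for }(i,j)\notin P$$

*is within $2^{-L}$ of the solution in the Frobenius norm.*

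*Proof.* Multiply all data, including the row and column sums, by a power of two $A=n^{O(1)}$ that makes them integers. Form the blocks as in Theorem 3.2, so that $t_{ij}$ and $c_{ij}$ are constant on each block. The dual objective $\theta$ has the same form as before, with $h$ replaced on the arc $a=(i,j)$ by $h_a(t)=\min\{t_+,c_{ij}\}$. The same arguments give (14) and a minimizer $y^\star$ in a box of integer radius $B=n^{O(1)}$.

Let $y$ be an integer point of the box, and define $D_a$ and $\mathcal D$ with the functions $h_a$. Let $e_0,e_1,e_2,\dots=0,1,2,4,\dots$, continued until $4B$ is passed. Define

$$
\begin{aligned}\hat D_a(t)=\sum_k\Big\{&\big[h_a(\tau_a+e_{k+1})-h_a(\tau_a+e_k)\big](t-e_k)_+\\&+\big[h_a(\tau_a-e_k)-h_a(\tau_a-e_{k+1})\big](-t-e_k)_+\Big\}.\end{aligned}
$$

Comparing slopes gives $D_a(t)\le\hat D_a(t)\le\frac12D_a(2t)+1$ for $|t|\le4B$. Let $\delta$ be an integer minimizer of $\nabla\theta(y)^T\delta+\sum_a\hat D_a(\delta_i-\delta_j)$ subject to $\|y+\delta\|_\infty\le B$. Comparison with the step $(y^\star-y)/2$ yields

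$$\theta(y+\delta)-\theta(y^\star)\le\tfrac12\big(\theta(y)-\theta(y^\star)\big)+n^2.$$

After $O(\log n)$ such steps from $y=0$, the gap is at most $3n^2$. By (14), the error in the original units is at most $\sqrt6\,n/A$, which is at most $2^{-L}$ for suitable $A$.

It remains to compute $\delta$. On a block, each bracketed coefficient is a nonnegative piecewise affine function of $\tau_a$, with at most five pieces and with integer coefficients. After sorting the columns by $v_j$, Lemma 2.1 splits the block into rectangles on which the coefficient has the form $\alpha_i+\beta_j$ with integers $\alpha_i,\beta_j$. As $\min\alpha_i+\min\beta_j\ge0$, we may take $\alpha,\beta\ge0$. Their binary expansions express the coefficient as a sum of $O(\log n)$ blocks of constant capacity. The gradient is computed from a partition of the same kind, and the box is represented by arcs at a ground node.

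The step is thus an instance of (3), with a finite optimum and polynomially bounded integer data, on a block network of size $(n+s)\log^{O(1)}n$. Theorem 4.2 solves it. ∎

## 5. Conclusions

For a sparse matrix with any feasible set of prescribed entries, the dual variables that describe the nearest doubly stochastic matrix can be computed to high accuracy in time almost linear in the input size. The same model solves capacitated flow problems with polynomially bounded integer data in time almost linear in the size of their block description.

The proofs of Theorems 3.2 and 4.4 use sparsity only to partition the positions outside $P$ into rectangles on which the data are constant. They apply equally to any matrix supplied with such a partition, with $s$ replaced by the total size of the rectangles.

These are complexity results. The constants are large, the algorithms rely on [5, 6], and we have not run numerical experiments. We leave open whether the random maps of Lemma 2.3 can be avoided, and whether a practical network solver makes Algorithm 1 competitive with Newton's method.
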